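# The Dwindling Filter Without an Armijo Test: Global Convergence and Sharp Step-Length Bounds for Newton's Method on Regular Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

The dwindling multidimensional filter of Chen and Sun imitates the Armijo rule, but its convergence theory keeps that rule as a fall-back. We ask whether the filter can control a line search by itself. For exact Newton directions it can. The iterates converge superlinearly to a critical point if the Hessian is bounded and uniformly positive definite, or if a cap on the gradient norm confines them to a compact set where the Hessian is nonsingular. In dimension $n$, the guaranteed step-length is an $(n-1)$-fold iterate of the rescaled dwindling function, and this is sharp. For $\phi(\alpha)=\alpha^p$ with $p>1$, a small envelope constant $\gamma$ and a fixed class of strongly convex functions, the worst-case step-length lies between $(c\gamma)^E$ and $(C\gamma)^E$. Here $E=1+p+\dots+p^{n-2}$, and $c,C$ do not depend on $n$. On this class, the worst-case iteration count is doubly exponential in $n$, and errors of order $(C\gamma)^E$ in the Newton equation can destroy convergence. A small change in the acceptance rule, which does not affect unit steps, lowers the exponent $E$ to 1.

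**Keywords:** filter method, dwindling function, line search, Newton's method, global convergence, worst-case complexity.

**MSC(2020):** 65K05, 90C30, 65H10

## 1 Introduction

The problem studied here is

$$\min_{x\in\mathbb R^n} f(x),\qquad n\ge2, \tag{1.1}$$

where $f$ has a continuous gradient $g$ and a continuous Hessian $H$. Norms are Euclidean. At an iterate $x_k$ with search direction $s_k$, we write

$$g_k=g(x_k),\qquad H_k=H(x_k),\qquad g_k(\alpha)=g(x_k+\alpha s_k),\qquad r_k=H_ks_k+g_k .$$

A second subscript denotes a component. The Newton direction is the one with $r_k=0$.

Filters originate with Fletcher and Leyffer [6]. The multidimensional filter, which compares residuals component by component, is due to Gould, Leyffer and Toint [7]. It was carried over to (1.1) by Gould, Sainvitu and Toint [8], and later variants include [5, 9]. In these methods the filter is backed by a monotone mechanism, such as a trust-region test or a descent step. That mechanism takes over when the filter refuses a point.

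Chen and Sun [1] noticed that a fixed envelope rejects all short steps, and they let it shrink with the step-length. Their *dwindling function* $\phi:[0,1]\to\mathbb R$ is continuous, increasing, and zero only at zero. We say that a vector $v$ *passes* a filter entry $g_l$ at step-length $\alpha$, with *witness* $j$, if

$$|v_j|\le |g_{l,j}|-\gamma\phi(\alpha)\|g_l\|. \tag{1.2}$$

A trial point is acceptable if its gradient passes every entry. Throughout, we assume that for some $\bar\alpha\in(0,1]$,

$$0<\gamma\le\frac1{2\sqrt n},\qquad \phi(1)=1,\qquad \phi(\alpha)\le\alpha\quad(0\le\alpha\le\bar\alpha). \tag{1.3}$$

The last condition follows from the requirement $\phi(\alpha)=o(\alpha)$ of [1]. The parameters used in the experiments of [1] satisfy (1.3).

Lemma 2.3 of [1] gives conditions under which the current iterate does not reject short steps. The authors point out that older entries may still do so. Their algorithm therefore retains an Armijo test, and their convergence proof appeals to it when the step-lengths tend to zero. This suggests the following question.

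*Can the dwindling filter replace the Armijo rule altogether, and how short can its steps then become?*

Our answers are as follows.

- With exact Newton directions, the filter alone gives global and superlinear convergence for every $\phi$ and $\gamma$ satisfying (1.3). This holds under either of the two regularity assumptions in the abstract (Theorem 4.4).
- On bounded runs with regular Hessians and gradients bounded away from zero, the step-lengths have a lower bound obtained by iterating $\phi$ exactly $n-1$ times (Theorem 4.2). For small $\gamma$ and $\phi(\alpha)\le\alpha$, strongly convex examples show that this iteration is unavoidable. They also show that the same iterate governs the tolerable size of $r_k$ (Theorem 5.1 and Corollary 5.2).
- If small components of an entry may not serve as witnesses, the iteration of $\phi$ disappears from the bounds (Theorems 4.2 and 4.5).

To our knowledge, this is the first global convergence theorem for a line search governed by a multidimensional filter with no monotone fall-back. Other ways of damping Newton's method without a fixed merit function include the natural monotonicity test [2] and backward step control [10]. They measure Newton corrections rather than dominance.

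We use two classical ideas. The Newton direction damps all residual components at the same rate [2], and points accepted with a fixed envelope are separated from each other [7, 8]. The new ingredient is a gap among the component sizes of each entry, which its witness can never cross.

Section 2 describes the obstacle and the gap. Section 3 states the algorithm, and Section 4 analyses it. Section 5 gives the worst-case examples, and Section 6 concludes.

## 2 The dwindling filter without a safeguard

### 2.1 Motivation

We begin by showing that a single line search is not the difficulty.

**Lemma 2.1.** *Let $0<\alpha\le\bar\alpha$ or $\alpha=1$. If $\|v\|\le(1-\alpha/2)\|g_l\|$, then $v$ passes $g_l$ at step-length $\alpha$.*

*Proof.* Otherwise $|g_{l,j}|<|v_j|+\gamma\phi(\alpha)\|g_l\|$ for all $j$. Taking norms and using (1.3) gives $\|g_l\|<\|v\|+\frac\alpha2\|g_l\|$, a contradiction. □

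**Lemma 2.2.** *Let the filter consist of $g_k$ and of nonzero entries that $g_k$ has passed at a positive step-length. If $\|r_k\|<\|g_k\|/2$, then for all small $\alpha>0$ the vector $g_k(\alpha)$ passes every entry and satisfies $\|g_k(\alpha)\|\le\|g_k\|$.*

*Proof.* Since $g_k(\alpha)=(1-\alpha)g_k+\alpha r_k+o(\alpha)$, we have $\|g_k(\alpha)\|\le(1-\alpha/2)\|g_k\|$ for small $\alpha$. So Lemma 2.1 applies to the entry $g_k$. Each of the finitely many other entries has an index $j$ with $|g_{k,j}|<|g_{l,j}|$. By continuity and $\phi(0)=0$, this index is a witness for small $\alpha$. □

The real danger is that the iterates creep towards the region dominated by an old entry and jam there. In our examples, $\psi$ is a fixed smooth function of one variable. Its second derivative is positive, and constant outside a bounded interval, and

$$\psi'(u)=u-5\ \text{ on }[0,1],\qquad \psi'(7)=-2,\qquad \psi'(20)=1,\qquad \psi''(20)=\tfrac1{20}. \tag{2.1}$$

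**Example 2.3.** Let $n=2$, $\gamma=10^{-3}$, $\rho=1/25$ and

$$f(u,z)=\psi(u)+\tfrac12y^2,\qquad y=z+\rho u .$$

This function is strongly convex, and $g=(\psi'(u)+\rho y,\ y)$. Compute $s_k$ by conjugate gradients, stopping when $\|r_k\|\le0.1\|g_k\|$. This is the tolerance of [1] when $\|g_k\|\ge1$. Backtrack using (1.2) only, and put every iterate in the filter.

Start at $u_0=20$, $y_0=2\gamma$. The first inner iteration has relative residual about $0.81$, so the Newton step is computed. It leads to $u_1=y_1=0$ and is accepted with witness 2.

Now suppose $0\le u\le1$ and $0\le y\le2\gamma$. Then $\|H-I\|\le\rho+\rho^2$. The inner solver therefore stops after one iteration, with $s=-\tau g$ and $0.9\le\tau\le1.1$. Put $\nu=5-u-\rho y\in[3,5]$. Every trial point satisfies

$$u^+=u+\alpha\tau\nu<7,\qquad 1>y^+=y+\alpha\tau(\rho\nu-y)\ge y+\tfrac\rho2(u^+-u).$$

Its first gradient component is below $-1.9$, so it can pass $g_0$ only if $y^+<2\gamma$. By induction, $\rho u_k/2\le y_k<2\gamma$, and hence $u_k<0.1$, for all $k\ge1$. Every line search terminates by Lemma 2.2. Yet $u_k$ and $y_k$ increase to limits at which $\|g\|>4$.

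Thus the truncated Newton directions of [1] do need a safeguard. This contrasts with backtracking on $\|g\|$, which tolerates any fixed forcing term below one [4].

### 2.2 A gap in every filter entry

Along the Newton direction, $g_k(\alpha)=(1-\alpha)g_k+o(\alpha)$. A witness $j$ therefore survives all steps that are short compared with $|g_{l,j}|$. A longer step may force a change of witness. By (1.2), however, the new witness $j'$ satisfies

$$|g_{l,j'}|\ge\gamma\phi(\alpha)\|g_l\|. \tag{2.2}$$

So the witness can descend through the component sizes of $g_l$ only one scale at a time. It stops at the first empty scale. For $v\ne0$, define

$$J(v,w)=\{j:\ |v_j|\ge w\|v\|\}.$$

**Lemma 2.4.** *Let $\frac12=w_0\ge w_1\ge\dots\ge w_n>0$ and $w_1\le1/(2\sqrt n)$. For every $v\ne0$ there is $i\le n-1$ such that $J(v,w_i)=J(v,w_{i+1})\neq\emptyset$.*

*Proof.* The sets $J(v,w_i)$ increase with $i$, and $J(v,w_1)$ contains the index of a largest component. Suppose it contains no other index. Then the squares of the remaining components sum to less than $\|v\|^2/4$, and we may take $i=0$.

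Otherwise $J(v,w_1)$ has at least two elements. Then the $n-1$ inclusions $J(v,w_1)\subseteq\dots\subseteq J(v,w_n)$ cannot all be strict. □

The descent can also be forbidden outright.

**Definition 2.5.** The *ordinary rule* admits every index as a witness in (1.2). The *restricted rule* admits only the indices in $J(g_l,\gamma)$.

By (2.2), the two rules agree at $\alpha=1$. There they coincide with the test of [8].

## 3 The filter-only line search algorithm

The following method never evaluates $f$.

**Algorithm 3.1.**

**Step 0. Initialization.** Choose $x_0$, $\beta\in(0,1)$, a cap $G\in[\|g_0\|,\infty]$, and one of the two rules. Set $\mathcal F_0=\{g_0\}$ and $k=0$.

**Step 1. Termination.** If $g_k=0$, stop.

**Step 2. Direction.** Compute $s_k$ from $H_ks_k=-g_k+r_k$.

**Step 3. Line search.** Let $\alpha_k$ be the largest $\alpha\in\{1,\beta,\beta^2,\dots\}$ such that $\|g_k(\alpha)\|\le G$ and $g_k(\alpha)$ passes every entry of $\mathcal F_k$ at step-length $\alpha$.

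**Step 4. Update.** Set $x_{k+1}=x_k+\alpha_ks_k$. Form $\mathcal F_{k+1}$ by adding $g_{k+1}$ and removing each $g_l$ with $|g_{l,j}|>|g_{k+1,j}|$ for all $j$. Increase $k$ and go to Step 1.

**Remark 1.** The cap plays the part of the bound $F_0$ on function values in [1]. It is never lowered, and $G=\infty$ removes it.

**Remark 2.** Unlike in [1], every iterate enters the filter, and the filter is never reset.

## 4 Convergence analysis

We use the following assumptions.

**A1** $f$ is twice continuously differentiable on $\mathbb R^n$.

**A2** $G<\infty$, the set $\Omega=\{x:\|g(x)\|\le G\}$ is compact, and $H$ is nonsingular on $\Omega$.

**A3** There are $0<m\le L$ with $mI\preceq H(x)\preceq LI$ for all $x$.

Assumption A1 is always in force, while A2 and A3 are alternatives.

We first consider iterations for which, with fixed $\epsilon>0$ and $\eta\ge0$,

$$\|g_k\|\ge\epsilon,\qquad \|g_k(\alpha)-(1-\alpha)g_k\|\le\alpha\epsilon\,(\sigma(\alpha)+\eta)\quad(0\le\alpha\le1). \tag{4.1}$$

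Here $\sigma$ is continuous and strictly increasing, with $\sigma(0)=0$ and $\sigma(\alpha)\ge\alpha/\bar\alpha$.

Such a $\sigma$ exists, with $\eta=0$, whenever $r_k=0$, $\|g_k\|\ge\epsilon$, and the iterates lie in a compact set on which $H$ is nonsingular. Indeed, then $\|s_k\|\le S$ for some $S$. Let $\Lambda$ be the modulus of continuity of $H$ on a ball containing all trial points. By Taylor's theorem, we may take $\sigma(\alpha)=S\Lambda(\alpha S)/\epsilon+\alpha/\bar\alpha$.

For $0<w\le\frac12$, put $a(w)=\sigma^{-1}(w/4)$. By (1.3),

$$a(w)\le\bar\alpha w/4,\qquad \gamma\phi(a(w))\le\gamma w/4. \tag{4.2}$$

Define

$$w_0=\tfrac12,\qquad w_{i+1}=\gamma\phi(a(w_i)),\qquad
w_*=\begin{cases}w_{n-1}&\text{for the ordinary rule,}\\ \gamma&\text{for the restricted rule.}\end{cases} \tag{4.3}$$

**Lemma 4.1.** *Every nonzero entry $g_l$ has a level $\omega_l\in[w_*,\frac12]$ such that $J_l:=J(g_l,\omega_l)$ is nonempty, consists of admitted indices, and contains every admitted witness against $g_l$ at any step-length $\alpha>a(\omega_l)$.*

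*Proof.* For the restricted rule, take $\omega_l=\gamma$.

For the ordinary rule, (4.2) shows that Lemma 2.4 applies to the sequence (4.3). Take $\omega_l=w_i$, with $i$ given by that lemma for $v=g_l$. By (2.2), a witness at $\alpha>a(w_i)$ lies in $J(g_l,w_{i+1})=J(g_l,w_i)$. □

The next theorem is the core of the analysis. Its bound does not depend on the number of entries in the filter.

**Theorem 4.2.** *Suppose that $x_0,\dots,x_K$ have been generated and that (4.1) holds for all $k\le K$, with $\eta\le w_*/4$. Then Step 3 terminates at each $k\le K$, and*

$$\alpha_k\ge\beta\,a(w_*).$$

*Proof.* Let $\underline\alpha$ be the largest power of $\beta$ not exceeding $a(w_*)$, so that $\underline\alpha>\beta a(w_*)$. For $j\in J_l$, put

$$B_{l,j}=|g_{l,j}|-\gamma\phi(\underline\alpha)\|g_l\|.$$

By (4.2), $B_{l,j}\ge\omega_l\epsilon/2$. By (4.1),

$$\|g_k(\alpha)-(1-\alpha)g_k\|\le\alpha\omega_l\epsilon/2\qquad\text{for }\alpha\le a(\omega_l). \tag{4.4}$$

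We prove the following statement by induction on $k$.

$(\mathrm I_k)$ *For each $g_l\in\mathcal F_k$ with $l<k$, some $j\in J_l$ satisfies $|g_{k,j}|\le B_{l,j}$.*

It is vacuous for $k=0$. Assume $(\mathrm I_k)$. We claim that for each $g_l\in\mathcal F_k$, including $l=k$,

$$\underline\alpha\le\alpha\le a(\omega_l)\quad\Longrightarrow\quad |g_{k,j}(\alpha)|\le B_{l,j}\ \text{ for some }j\in J_l. \tag{4.5}$$

If $l<k$, take $j$ from $(\mathrm I_k)$. Then (4.4) gives

$$|g_{k,j}(\alpha)|\le(1-\alpha)B_{l,j}+\alpha\omega_l\epsilon/2\le B_{l,j}.$$

If $l=k$, let $j$ index a largest component of $g_k$. Then $j\in J_k$, so $|g_{k,j}|\ge\omega_k\epsilon$. By (4.4) and (1.3),

$$|g_{k,j}(\alpha)|\le\Big(1-\frac\alpha2\Big)|g_{k,j}|\le|g_{k,j}|-\frac{\alpha\|g_k\|}{2\sqrt n}\le|g_{k,j}|-\gamma\phi(\alpha)\|g_k\|\le B_{k,j}.$$

This proves (4.5).

Since $\underline\alpha\le a(\omega_l)$ for every $l$, (4.5) shows that $g_k(\underline\alpha)$ passes all entries. Also $\|g_k(\underline\alpha)\|\le\|g_k\|\le G$ by (4.4). Hence Step 3 terminates with $\alpha_k\ge\underline\alpha$.

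To obtain $(\mathrm I_{k+1})$, let $g_l\in\mathcal F_k$. If $\alpha_k\le a(\omega_l)$, use (4.5). If $\alpha_k>a(\omega_l)$, the witness $j$ found in Step 3 belongs to $J_l$ by Lemma 4.1. It satisfies $|g_{k+1,j}|\le B_{l,j}$ because $\phi(\alpha_k)\ge\phi(\underline\alpha)$. □

Next we count the long steps. We use Dickson's lemma [3]: every infinite sequence in $\mathbb N^n$ has a term that is componentwise at least as large as some earlier term.

**Lemma 4.3.** *Consider a finite or infinite initial sequence of iterations with $\|g_k\|\ge\epsilon$, and let $0<a\le1$. Only finitely many of them have $\alpha_k\ge a$. If $G<\infty$, their number is at most $\big(1+G/(\gamma\phi(a)\epsilon)\big)^n$.*

*Proof.* Put $\delta=\gamma\phi(a)\epsilon$, and let $k<k'$ be two such iterations. The filter $\mathcal F_{k'}$ contains $g_{k+1}$ or an entry whose components are smaller in absolute value. This entry has norm at least $\epsilon$. Hence $|g_{k'+1,j}|\le|g_{k+1,j}|-\delta$ for some $j$.

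Consequently, none of the integer vectors $(\lfloor|g_{k+1,j}|/\delta\rfloor)_{j=1}^n$ is componentwise at least as large as an earlier one. Dickson's lemma gives finiteness. The vectors are also distinct, with components in $[0,G/\delta]$, which gives the bound. □

**Theorem 4.4.** *Suppose that A1 and either A2 or A3 hold, and that $r_k=0$ for all $k$. Under either rule, Algorithm 3.1 is well defined. It stops at a critical point, or its iterates converge to a critical point $x^*$. In the latter case $\alpha_k=1$ for large $k$, and the convergence is Q-superlinear. It is Q-quadratic if $H$ is Lipschitz continuous near $x^*$.*

*Proof.* Any finite set of noncritical iterates satisfies (4.1) for suitable $\epsilon$ and $\sigma$. So the algorithm is well defined by Theorem 4.2. Assume that it does not stop, and suppose that $\|g_k\|\ge\epsilon>0$ for all $k$.

Under A2 the iterates lie in $\Omega$. Under A3,

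$$f(x_k+\alpha s_k)\le f(x_k)-\alpha\,(m-L\alpha/2)\|s_k\|^2,$$

so steps with $\alpha_k<m/L$ decrease $f$. By Lemma 4.3, all but finitely many steps are of this kind. The iterates are therefore bounded in this case too.

Thus (4.1) holds for all $k$ with a single $\sigma$. Theorem 4.2 then bounds all step-lengths away from zero, contradicting Lemma 4.3. We conclude that $\inf_k\|g_k\|=0$.

The set $\{x:\|g(x)\|\le\|g_0\|\}$ is compact, and $H^{-1}$ is bounded on it. By uniform continuity of $H$ near this set, there is $\epsilon_0\in(0,\|g_0\|]$ such that $\|g_k\|\le\epsilon_0$ implies $\|g_k(1)\|\le\|g_k\|/2$.

Let $K$ be the first index with $\|g_K\|\le\epsilon_0$. No entry has smaller norm than $g_K$. By Lemma 2.1, the unit step is accepted under the ordinary rule, and hence under both rules. This argument repeats at every later iteration. So $\|g_k\|$ decreases geometrically from $K$ on, and $\sum_k\|s_k\|<\infty$. The iterates converge to a nonsingular zero of $g$, and the rates are the classical ones for undamped Newton steps [2]. □

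Under A2, the symmetry of $H$ was not used. The theorem therefore also applies to any continuously differentiable system $g(x)=0$ satisfying A2.

We now make the bounds explicit and allow inexact directions.

**Theorem 4.5.** *Suppose that A1 and A2 hold, that $\|H^{-1}\|\le1/m$ on $\Omega$, and that $H$ is $M$-Lipschitz on $\mathbb R^n$. Let $0<\epsilon\le G$, put*

$$h=\max\Big\{\frac1{\bar\alpha},\ \frac{MG^2}{m^2\epsilon}\Big\},\qquad P=\Big(1+\frac{G}{\gamma\,\phi(1/(4h))\,\epsilon}\Big)^n,$$

*and define $w_*$ by (4.3) with $a(w)=w/(4h)$. Suppose that $\|r_k\|\le w_*\epsilon/4$, and let $N$ be the first index with $\|g_N\|<\epsilon$. Then*

$$\alpha_k\ge\frac{\beta w_*}{4h}\quad(k<N),\qquad N\le2(P+1)\Big(1+\frac{4h}{\beta w_*}\log\frac G\epsilon\Big). \tag{4.6}$$

*For the ordinary rule with $\phi(\alpha)=\alpha^p$ and $p\ge1$,*

$$w_*\ge\big(\gamma/(8h)^p\big)^E,\qquad E=1+p+\dots+p^{n-2}. \tag{4.7}$$

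*Proof.* For $k<N$ we have $\|r_k\|\le\epsilon/8$, so $\|s_k\|\le9G/(8m)$. By Taylor's theorem, (4.1) holds with $\sigma(\alpha)=h\alpha$ and $\eta=w_*/4$. Theorem 4.2 gives $\alpha_k\ge\alpha_*:=\beta w_*/(4h)$.

By Lemma 4.3, at most $P$ iterations have $\alpha_k\ge1/(4h)$. For each of the others, (4.1) gives $\|g_{k+1}\|\le(1-\alpha_*/2)\|g_k\|$. These form at most $P+1$ runs of consecutive iterations, each of length at most $1+2\log(G/\epsilon)/\alpha_*$. This proves (4.6).

Finally, $w_{i+1}=\gamma(w_i/(4h))^p$ gives $w_{n-1}=(\gamma/(4h)^p)^E\,2^{-p^{n-1}}$. Since $p^{n-1}\le pE$, (4.7) follows. □

## 5 Worst-case examples

The proof of Theorem 4.2 allows a witness to descend through $n-1$ scales. We show that this happens on well-behaved functions.

Let $\mathcal C_n$ be the class of pairs $(f,x_0)$ such that A1 and A3 hold, $H$ is $M$-Lipschitz, and $\|g_0\|\le5$. Here $m,L,M$ are absolute constants, fixed in the proof below.

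**Theorem 5.1.** *There is a constant $C_0$, depending only on $\beta$, with the following property. Let (1.3) hold with $\bar\alpha=1$. Define*

$$b_0=1,\qquad b_j=C_0\,16^j\,\gamma\,\phi(b_{j-1}),$$

*and suppose that $b_j\le2^{-j}/15$ for $1\le j\le n-1$. Then there is $(f,x_0)\in\mathcal C_n$ on which Algorithm 3.1, with the ordinary rule and any $G\in[5,\infty]$, behaves as follows.*

*(a) With exact Newton directions, there is $K\ge1/b_{n-1}$ such that $\|g_k\|\ge1$ for all $k\le K$ and $\min_{k<K}\alpha_k\le b_{n-1}$.*

*(b) With suitable directions satisfying $\|r_k\|\le2b_{n-1}$, every line search terminates, $\|g_k\|\ge1$ for all $k$, and the iterates converge to a noncritical point.*

For fixed $n$, the condition on the $b_j$ holds for all small $\gamma$. The function is a curved valley in the spirit of Rosenbrock [11], which starts to bend in one new coordinate after another.

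*Proof.* **Step 1: the function.** Put $d=n-1$ and write $x=(u,z)\in\mathbb R\times\mathbb R^d$. For $1\le j\le d$, define

$$\ell_j=2^{-j}/3,\qquad t_j=1-2^{1-j},\qquad q_j(u)=\tfrac16\kappa\ell_j\,(u-t_j)_+^3\,\zeta(u).$$

Here $\zeta$ is a fixed smooth function equal to 1 for $u\le5$ and to 0 for $u\ge6$. Note that $t_1=0$ and $t_{j+1}=t_j+3\ell_j$. Fix a smooth $\chi$ equal to 1 on $[0,4]$ and to 0 on $[9,\infty)$, and set

$$f=\psi(u)+\tfrac12\|z\|^2+R,\qquad R=\chi(\|z\|^2)\Big(q(u)^\top z+\tfrac12\|q(u)\|^2\Big).$$

Since $\sum_j\ell_j^2\le1/27$, the norms of $q,q',q''$ and the Lipschitz constant of $q''$ are $O(\kappa)$, uniformly in $d$. The same is therefore true of $\|\nabla^2R\|$ and of the Lipschitz constant of $\nabla^2R$. Fix an absolute $\kappa\in(0,1]$ such that

$$\|q\|,\ \|q'\|,\ \|q''\|\le\tfrac1{10},\qquad \|\nabla^2R\|\le\tfrac12\min\psi''\le\tfrac15 .$$

Then $f$ satisfies A3 and has a Lipschitz Hessian, with absolute constants $m,L,M$.

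For $\|z\|<2$ we have $f=\psi(u)+\frac12\|y\|^2$, where $y=z+q(u)$. In this region,

$$g=\big(\psi'(u)+q'(u)^\top y,\ y\big).$$

In the strip $0\le u\le1$ we have $\|H-I\|\le1/5$. An exact Newton step with both endpoints in this strip thus satisfies

$$\|g_k(\alpha)\|\le(1-\alpha)\|g_k\|+\tfrac25\alpha\|s_k\|\le(1-\alpha/2)\|g_k\|. \tag{5.1}$$

**Step 2: the first iteration.** Take $C_0=1134/(\kappa\beta)$, and put

$$\theta_j=2\gamma\phi(b_{j-1})=\kappa\beta\ell_j^4\,b_j/7,\qquad x_0=(20,\theta).$$

Then $g_0=(1,\theta)$ and $1\le\|g_0\|\le2$. The full Newton step leads to $x_1=0$, with $g_1=(-5,0)$. It is accepted because $\theta_1=2\gamma\ge\gamma\|g_0\|$.

We treat (a) and (b) together. For $k\ge1$, let $s_k$ be the Newton direction plus $\eta_k$ times the unit vector in the coordinate $z_d$. In (a), $\eta_k=0$. In (b), $\eta_k=b_d$ if $t_d+\ell_d\le u_k\le1$, and $\eta_k=0$ otherwise. In both cases $\|r_k\|\le2b_d$.

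**Step 3: the trial points.** From now on, consider $k\ge1$ with $u_1,\dots,u_k\in[0,1]$. Write $y$ for the value of $z+q(u)$ at $x_k$, and $u^+,y^+$ for the values at a trial point. As long as $\|z_k\|<2$, solving the Newton equation gives

$$u^+=u_k+\alpha\,\frac{5-u_k}{1+q''(u_k)^\top y},\qquad y^+=(1-\alpha)y+\alpha\eta_ke_d+D(u_k,u^+), \tag{5.2}$$

where

$$D_j(u,u^+)=\int_u^{u^+}(u^+-t)\,q_j''(t)\,dt .$$

We claim that these iterates and all their trial points satisfy $0\le y\le5q'(u)+b_de_d$ componentwise. This is true at $x_1$. Whenever it is true, $\|y\|\le1$ and $\|z\|<2$. If it holds at $x_k$, then $0\le q''(u_k)^\top y\le1/10$, and so

$$3\alpha\le u^+-u_k\le5\alpha,\qquad u^+\le5. \tag{5.3}$$

Hence $0\le D(u_k,u^+)\le5\,(q'(u^+)-q'(u_k))$, and (5.2) gives the claim at the trial point.

The first gradient component at a trial point is therefore at most $-2+1/10$. It is never a witness against $g_0$, and $g_0$ is never removed. So an accepted point must have $y_j^+\le\theta_j$ for some $j$. By (5.2), we also have $y_j^+=0$ whenever $u^+\le t_j$.

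**Step 4: accumulation of $y_j$.** Let $I_j=[t_j+\ell_j,\ t_j+2\ell_j]$, and consider a trial point with $u^+\ge t_j+2\ell_j$. In this step, write $u_{k+1}=u^+$ and $\alpha_k=\alpha$. Let $\lambda_i$ be the length of $[u_i,u_{i+1}]\cap I_j$, so that $\sum_{i=1}^k\lambda_i=\ell_j$. We use the bound $q_j''\ge\kappa\ell_j^2$ on $[t_j+\ell_j,5]$.

If $u^+\ge2$, integrating over $[1,2]$ gives

$$y_j^+\ge D_j(u_k,u^+)\ge\kappa\ell_j^2/2. \tag{5.4}$$

If $u^+<2$, then $\alpha_1+\dots+\alpha_k\le2/3$ by (5.3). Any product of the factors $1-\alpha_i$ is then at least $1/3$. Unrolling (5.2) gives

$$y_j^+\ge\frac{\kappa\ell_j^2}6\sum_{i=1}^k\lambda_i^2+\frac{\delta_{jd}}3\sum_{i=1}^k\alpha_i\eta_i, \tag{5.5}$$

where $\delta_{jd}$ is the Kronecker symbol.

Let $K_j$ be the number of $i\in\{1,\dots,k\}$ with $u_i<t_j+2\ell_j$. At most $K_j$ of the $\lambda_i$ are nonzero. By the Cauchy–Schwarz inequality, both cases yield

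$$y_j^+\ge\frac{\kappa\ell_j^4}{6K_j}. \tag{5.6}$$

**Step 5: the witnesses $y_1,\dots,y_{d-1}$ are lost.** Let $j<d$, $u_k<t_j+2\ell_j$ and $\alpha\le b_j$. Since $5b_j\le\ell_j$, we have $u^+\le t_{j+1}$. Thus

$$y_{j+1}^+=0\le\theta_{j+1}-\gamma\phi(\alpha)\|g_0\|,$$

and the trial gradient passes $g_0$. So far, all steps from $x_1$ on are exact Newton steps within the strip. By (5.1) and Lemma 2.1, the trial gradient also passes the later entries and respects the cap.

Consequently $\alpha_k\ge\beta b_j$ as long as $u_k<t_j+2\ell_j$. By (5.3),

$$K_j\le1+\frac1{3\beta b_j}\le\frac1{\beta b_j}.$$

Now (5.6) shows that every trial point with $u^+\ge t_j+2\ell_j$ has

$$y_j^+\ge\kappa\beta\ell_j^4b_j/6>\theta_j .$$

Put $u^\circ=t_d+2\ell_d<1$. We have shown that a trial point with $u^+\ge u^\circ$ can be accepted only if $y_d^+\le\theta_d$.

**Step 6: conclusion.** In case (a), the iterates converge to the minimizer by Theorem 4.4. So there is a first $K\ge1$ with $u_{K+1}\ge u^\circ$. From (5.6) and $y_d^+\le\theta_d$ we obtain $K\ge1/b_d$. By Steps 2 and 3, $\|g_k\|\ge1$ for $k\le K$. By (5.3), $\alpha_1+\dots+\alpha_{K-1}\le1/3$. One of these step-lengths is therefore at most $1/(3K-3)\le b_d$.

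In case (b), we show that no trial point with $u^+\ge u^\circ$ is accepted. If $u^+\ge2$, then (5.4) gives $y_d^+>\theta_d$. Otherwise, note that at most one step with $\eta_i=0$ has $\lambda_i>0$.

- If there is such a step with $\lambda_i\ge\ell_d/2$, then (5.5) gives $y_d^+\ge\kappa\ell_d^4/24$.
- If not, the perturbed steps cover at least half of $I_d$. Their step-lengths sum to at least $\ell_d/10$, and (5.5) gives $y_d^+\ge b_d\ell_d/30$.

Both bounds exceed $\theta_d$, because $b_d\le1/30$ and $\ell_d\le1/6$.

So $u_k<u^\circ$ for all $k\ge1$, and $\|g_k\|\ge1$ for all $k$. Each line search terminates by Lemma 2.2. Finally, $\sum_{k\ge1}\alpha_k\le1/3$ and the directions are bounded, so the iterates converge to a noncritical point. □

For power functions, the upper and lower bounds have the same exponent $E$.

**Corollary 5.2.** *Let $\phi(\alpha)=\alpha^p$ with $p>1$, let $G=5$, and let $N$ be the first index with $\|g_N\|<1$. There are $c,C>0$, depending only on $p$ and $\beta$, such that the following holds for all $n\ge2$ and all $\gamma\le\min\{1/(2\sqrt n),\,1/(30C)\}$.*

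*(a) For the ordinary rule and exact Newton directions,*

$$(c\gamma)^E\le\inf_{\mathcal C_n}\ \min_{k<N}\alpha_k\le(C\gamma)^E,\qquad (C\gamma)^{-E}\le\sup_{\mathcal C_n}N\le(c\gamma)^{-E-n}.$$

*In particular, $\log\sup_{\mathcal C_n}N=\Theta\big(p^n\log(1/\gamma)\big)$.*

*(b) For the ordinary rule, residuals $\|r_k\|\le(c\gamma)^E$ guarantee $N<\infty$ on $\mathcal C_n$. Residuals $\|r_k\|\le2(C\gamma)^E$ do not.*

*(c) For the restricted rule, residuals $\|r_k\|\le\gamma/4$ guarantee $\min_{k<N}\alpha_k\ge c\gamma$ and $N\le(c\gamma)^{-n-1}$ on $\mathcal C_n$.*

*Proof.* The bounds involving $c$ follow from Theorem 4.5 with $\epsilon=1$, since $h$ is then an absolute constant.

For the others, put $E_j=1+p+\dots+p^{j-1}\ge j$. The recursion for $b_j$ gives

$$\log b_j=E_j\log(C_0\gamma)+\log16\sum_{i=1}^j i\,p^{j-i},\qquad \sum_{i=1}^j i\,p^{j-i}\le\frac{E_j}{(1-1/p)^2}.$$

Thus $b_j\le(C\gamma)^{E_j}$ with $C=C_0\,16^{(1-1/p)^{-2}}$. Since $C\gamma\le1/30$, we get $b_j\le30^{-j}\le2^{-j}/15$. Theorem 5.1 applies, with $b_{n-1}\le(C\gamma)^E$. The last statement in (a) follows from $n\le2E$ and $E=\Theta(p^n)$. □

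The experiments in [1] use $p=10$ and $\gamma=\min\{10^{-3},1/(2\sqrt n)\}$. The corollary covers these values for all large $n$. For $p=10$, $n=4$ and $\gamma\to0$, the worst-case step-length is of exact order $\gamma^{111}$. The restricted rule guarantees order $\gamma$.

## 6 Conclusions

On regular problems, the dwindling filter is a complete line search for exact Newton directions. Each entry has an empty scale that its witness cannot cross, so the iterates cannot jam. That scale may lie $n-1$ applications of $\phi$ deep. Examples with dimension-independent constants reach this depth, which makes the ordinary rule very slow and very sensitive to inexact solves in the worst case. The restricted rule removes the dependence on iterates of $\phi$ and leaves the unit-step test unchanged.

These results have limits. The exponent of the step-length is determined exactly, but that of the iteration count only up to an additive $n$. Singular Hessians and negative curvature steps are not covered. Even for the restricted rule, our iteration bound is exponential in $n$, so we claim no worst-case advantage over Armijo backtracking.
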